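# Continuity of the optimal set in linear semi-infinite optimization under perturbations along a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable linear optimization problem with nonzero cost whose constraints depend continuously on an index in a compact Hausdorff space. The constraint rows are perturbed by a continuous function with values in a prescribed linear subspace. We give conditions on the nominal data under which the optimal set mapping is lower semicontinuous relative to the consistent parameters. Neither the Slater condition, nor boundedness, nor uniqueness is assumed. The conditions are also necessary, except when the index set is infinite, the solution is not unique, and no perturbation changes the slacks at any optimal point. This exception never occurs for perturbations of the whole left-hand side, of the right-hand side, or of both. For left-hand side perturbations we characterize explicitly both continuity relative to the consistent parameters and lower semicontinuity relative to the solvable ones. This corrects and extends a theorem of Daniilidis, Goberna, López and Lucchetti.

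**Mathematics Subject Classification (2020):** *Primary:* 90C31, 90C34; *Secondary:* 49K40, 90C05.

**Key words:** Semi-infinite optimization, optimal set mapping, lower semicontinuity, structured perturbations.

## 1 Introduction

Fix a nonempty compact Hausdorff space $T$, a continuous family of rows $r_t=(\bar a_t,b_t)\in\mathbb R^{n}\times\mathbb R$, $t\in T$, a cost $c\in\mathbb R^n\setminus\{0_n\}$, and a linear subspace $L\subset\mathbb R^{n+1}$. For $x\in\mathbb R^n$ write $\hat x=(x,-1)$. With each $p\in\mathcal C(T,L)$ we associate the problem

$$P(p):\qquad \inf\ c'x\quad\text{s.t.}\quad (r_t+p_t)'\hat x\ge0,\quad t\in T.$$

The parameter space carries the supremum norm. The nominal problem $P(0)$ has the constraints $\bar a_t'x\ge b_t$. We denote the feasible set, the optimal set and the optimal value of $P(p)$ by $\mathcal F(p)$, $\mathcal S(p)$ and $v(p)$. The sets $\operatorname{dom}\mathcal F$ and $\operatorname{dom}\mathcal S$ consist of the consistent and the solvable parameters, respectively.

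The subspace $L$ specifies which data may change:

1. $L=\mathbb R^n\times\{0\}$ gives left-hand side perturbations;
2. $L=\{0_n\}\times\mathbb R$ gives right-hand side perturbations;
3. $L=\mathbb R^{n+1}$ gives perturbations of both sides;
4. any other coordinate subspace gives perturbations of selected columns.

For the first model, Daniilidis, Goberna, López and Lucchetti [6, Theorem 4.11] state that three properties of the nominal problem are equivalent: continuity of $\mathcal S_{|\operatorname{dom}\mathcal F}$, lower semicontinuity of $\mathcal S_{|\operatorname{dom}\mathcal S}$, and uniqueness of the optimal solution. (All our references to [6] concern its preprint version.) The following examples show that, without further hypotheses, no two of these properties are equivalent.

**Example 1.1 (a unique solution that jumps).** Minimize $x_2$ subject to $x_1\ge1$, $-x_1\ge-1$, $x_2\ge0$. The only solution is $(1,0)$. Replace the first constraint by $(1-\varepsilon)x_1+\varepsilon x_2\ge1$, where $0<\varepsilon<1$. The only solution is now $(1,1)$. Thus uniqueness implies neither of the other two properties.

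**Example 1.2 (a stable line of solutions).** In $\mathbb R^2$, minimize $x_2$ subject to the single constraint $x_2\ge1$. With the constraint $a'x\ge 1$, the problem is solvable exactly when $a=(0,s)$ with $s>0$, and its optimal set is then the line $x_2=1/s$. Hence $\mathcal S_{|\operatorname{dom}\mathcal S}$ is lower semicontinuous, while the other two properties fail.

Our main result, Theorem 4.3, treats every subspace $L$ at once. For a solvable nominal problem it characterizes lower semicontinuity of $\mathcal S_{|\operatorname{dom}\mathcal F}$ by two conditions on the nominal data. Condition (A) says that the perturbations and the almost active constraints are constant along the optimal set. Condition (B) describes what can replace the Slater condition, and involves a Karush–Kuhn–Tucker condition modulo $L$.

Sufficiency holds without further assumptions. For necessity we require that $T$ be finite, or that the solution be unique, or that $\hat x\notin L^\perp$ for some optimal $x$. This is automatic in models 1–3, and it cannot be omitted in general. For a bounded optimal set, the same conditions then characterize continuity. For left-hand side perturbations, Theorems 5.1 and 5.3 determine exactly when each of the two continuity properties in [6, Theorem 4.11] holds.

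The closest precedents are [6] and the study [5] of the feasible set mapping relative to its domain. Restricted classes of perturbations are proposed in the introduction of [6] but are not analyzed there. When all data vary, unrestricted lower semicontinuity of $\mathcal S$ is classically described by uniqueness and the Slater condition [3, 7, 8]. Lipschitz lower semicontinuity of the feasible set in models 1–3 is studied in [2], and sufficient conditions for lower semicontinuity of the solutions of finite linear programs are given in [9].

We borrow two devices from [6]: adding the same vector to every row, and converting a change of cost into a change of coefficients by a linear substitution. The neighborhood requirement in (A) and the truncation of slacks in (3) below are modelled on the theory of metric projections in spaces of continuous functions [1, 10]; see also [4] for parametric semi-infinite optimization.

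Section 2 introduces the conditions. Section 3 decides when an optimal point can be approached by feasible points of all nearby consistent problems. Section 4 proves the main theorem, and Section 5 specializes it to models 1–3.

## 2 Critical points and conditions on the nominal data

We use the Euclidean norm and its distance $d$. A prime denotes transposition, $\operatorname{ri}$ the relative interior, and $\operatorname{cone}$ the convex conical hull, which always contains the origin. We put $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$.

A set-valued mapping $\mathcal M$ is *lower semicontinuous* (lsc) at $0$ if $d(x,\mathcal M(p))\to0$ as $p\to0$, for each $x\in\mathcal M(0)$. It is *upper semicontinuous* if every open set containing $\mathcal M(0)$ contains $\mathcal M(p)$ for all small $p$. It is *continuous* if it has both properties. For a restricted mapping, $p$ ranges over the indicated set only.

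Throughout the paper,

$$F=\mathcal F(0),\qquad S=\mathcal S(0)\neq\emptyset,\qquad \bar v=v(0),\qquad W=\operatorname{span}(S-S).$$

Note that $c\in W^\perp$. Let $\Pi$ be the orthogonal projection onto $L$. We fix $\bar x\in\operatorname{ri}S$ and set

$$\bar\xi=(\bar x,-1),\qquad w=\Pi\bar\xi,\qquad g_t(x)=r_t'\hat x .$$

For $y\in F$ and $\varepsilon\ge0$ let $T_\varepsilon(y)=\{t\in T:g_t(y)\le\varepsilon\}$. By compactness, the sets $T_\varepsilon(y)$ with $\varepsilon>0$ form a base of neighborhoods of the active set $T_0(y)$.

A *Slater point* of $P(p)$ is a point satisfying all its constraints strictly. It is interior to $\mathcal F(p)$, so it is never optimal. We write SC for the existence of a Slater point of $P(0)$.

Every $\xi\in\mathbb R^{n+1}$ with negative last coordinate has the form $\sigma\hat x$ with $\sigma>0$. In that case

$$x\in\mathcal F(p)\iff (r_t+p_t)'\xi\ge0\ \ (t\in T),\qquad\quad (c,\gamma)'\xi=\sigma(c'x-\gamma)\ \ (\gamma\in\mathbb R).\tag{1}$$

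**Definition 2.1.** A point $x$ is *immune* if $\Pi\hat x=0$. A point $y\in F$ is *critical* if

$$(c,c'y)\in\operatorname{cl}\big(L+\operatorname{cone}\{r_t:t\in T_\varepsilon(y)\}\big)\quad\text{for every }\varepsilon>0.$$

The slacks at an immune point do not depend on $p$. By separation, $y\in F$ is not critical if and only if there are $\varepsilon>0$ and $h\in\mathbb R^{n+1}$ with

$$h\in L^\perp,\qquad r_t'h\ge0\ \ (t\in T_\varepsilon(y)),\qquad (c,c'y)'h<0.\tag{2}$$

Our two conditions are the following.

**(A)** The subspace $W\times\{0\}$ is orthogonal to $L$ and, for some $\varepsilon>0$, to every $r_t$ with $t\in T_\varepsilon(\bar x)$.

**(B)** At least one of the following holds:

- **(B1)** SC;
- **(B2)** $w=0$;
- **(B3)** $w\ne0$, $\Pi\hat y\in\mathbb R_{++}w$ for all $y\in F$, and every critical point is optimal.

The set $T_0(\bar x)$ consists of the indices that are active on all of $S$. Hence (A) does not depend on the choice of $\bar x\in\operatorname{ri}S$. Under (A) the vector $\Pi\hat x$ is the same for all $x\in S$, so (B) does not depend on this choice either.

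We shall use one special family of perturbations. For a non-immune $y\in F$ and $\varepsilon>0$, define

$$\ell_y(x)=\frac{(\Pi\hat y)'\hat x}{\|\Pi\hat y\|^2},\qquad p^{y,\varepsilon}_t=-\min\{g_t(y),\varepsilon\}\,\frac{\Pi\hat y}{\|\Pi\hat y\|^2}.\tag{3}$$

Then $p^{y,\varepsilon}\in\mathcal C(T,L)$ tends to $0$ as $\varepsilon\downarrow0$. Since $\ell_y(y)=1$,

$$y\in\mathcal F(p^{y,\varepsilon})=\big\{x:\ g_t(x)\ge\min\{g_t(y),\varepsilon\}\,\ell_y(x),\ t\in T\big\}.\tag{4}$$

Finally, we record a known consequence of the failure of SC; compare [6, Lemma 3.1].

**Lemma 2.2 (Failure of SC).** *If SC fails, there is a finite set $J\subset T$ of indices, active at every point of $F$, with the following property. Whenever $p_t=u$ for all $t\in J$, one has $u'\hat x\ge0$ for all $x\in\mathcal F(p)$.*

**Proof.** Suppose that the compact set $\operatorname{conv}\{r_t:t\in T\}$ does not contain the origin. Then some $h$ satisfies $r_t'h>0$ for all $t$. For small $\tau>0$, the vector $\bar\xi+\tau h$ is a positive multiple of $\hat x$ for a Slater point $x$, a contradiction.

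Hence $\sum_{t\in J}\lambda_tr_t=0$ for a finite set $J$ and weights $\lambda_t>0$ with sum $1$. Both assertions follow by adding the constraints indexed by $J$ with these weights. $\square$

## 3 Stability of the feasible set at an optimal point

We call $\bar x$ *persistent* if $d(\bar x,\mathcal F(p))\to0$ as $p\to0$ in $\operatorname{dom}\mathcal F$. In this section we show that, under (A), persistence is equivalent to (B).

**Proposition 3.1 (Necessity of (B)).** *If $\bar x$ is persistent, then (B) holds.*

**Proof.** Assume that SC fails and $w\ne0$. We prove (B3).

Let $y\in F$. If $w\notin\mathbb R_+\Pi\hat y$, separation in $L$ gives $u\in L$ with $u'\hat y\ge0>u'\bar\xi$. For $\delta>0$, the constant perturbation $\delta u$ keeps $y$ feasible. By Lemma 2.2, its feasible set lies in the closed set $\{x:u'\hat x\ge0\}$, which does not contain $\bar x$. This contradicts persistence. So $w\in\mathbb R_+\Pi\hat y$, and $w\neq0$ gives $\Pi\hat y\in\mathbb R_{++}w$.

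Now let $y\in F\setminus S$. Choose a closed ball $D$ centered at $\bar x$ on which $c'x<c'y$. There is $\beta>0$ such that $\mathcal F(p)$ meets $D$ whenever $p\in\operatorname{dom}\mathcal F$ and $\|p\|_\infty<\beta$. Fix $\varepsilon>0$ with $\|p^{y,\varepsilon}\|_\infty<\beta$. The set $G=\mathcal F(p^{y,\varepsilon})\cap D$ is nonempty, compact and convex.

We claim that $\Pi\hat z\in\mathbb R\,\Pi\hat y$ for some $z\in G$. Otherwise, strong separation in $L$ gives $u\in L$ with $u'\hat y=0$ and $u'\hat x<0$ for all $x\in G$. The perturbation $p^{y,\varepsilon}+\delta u$ keeps $y$ feasible, so for small $\delta>0$ it has a feasible point $x_\delta\in D$. Since $p^{y,\varepsilon}$ vanishes on $J$, Lemma 2.2 yields $u'\hat x_\delta\ge0$. A cluster point $x$ of $x_\delta$ as $\delta\downarrow0$ then belongs to $G$ and satisfies $u'\hat x\ge0$. This contradiction proves the claim.

For such a point $z$, the vector $h=\hat z-\ell_y(z)\hat y$ lies in $L^\perp$. By (4), $r_t'h\ge0$ on $T_\varepsilon(y)$. Moreover $(c,c'y)'h=c'z-c'y<0$. Thus (2) holds and $y$ is not critical. $\square$

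For the converse we use an auxiliary mapping whose graph is closed and convex:

$$\Phi(q,\omega)=\{\xi\in\mathbb R^{n+1}:\ \Pi\xi=\omega,\ \ r_t'\xi\ge q_t\ (t\in T)\},\qquad (q,\omega)\in\mathcal C(T,\mathbb R)\times L.$$

Observe that $\bar\xi\in\Phi(0,w)$.

**Lemma 3.2.** *Assume (A) and (B3). If $(q^k,\omega^k)\to(0,w)$ and all the sets $\Phi(q^k,\omega^k)$ are nonempty, then $d(\bar\xi,\Phi(q^k,\omega^k))\to0$.*

**Proof.** Suppose not. After passing to a subsequence, there is a closed ball $D$ centered at $\bar\xi$, of radius less than $1$, that misses every $\Phi(q^k,\omega^k)$. Take $\varepsilon$ from (A) and shrink $D$ so that

$$r_t'\xi\ge\varepsilon/2\qquad(\xi\in D,\ t\notin T_\varepsilon(\bar x)).\tag{5}$$

Put

$$X=\bar\xi+(W\times\{0\})^\perp,\qquad Q_\delta=\{\xi\in D:(c,\bar v+\delta)'\xi\le0\}.$$

As $\delta\downarrow0$, the compact sets $\Phi(0,w)\cap X\cap Q_\delta$ decrease to $\{\bar\xi\}$. Indeed, by (1), a point in all of them has the form $\sigma\hat x$ with $x\in S$. By (A) its projection onto $L$ is $\sigma w$, so $\sigma=1$. Membership in $X$ then gives $x=\bar x$. We can therefore fix $\delta>0$ such that $Q=Q_\delta$ satisfies

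$$\Phi(0,w)\cap X\cap Q\subset\operatorname{int}D.\tag{6}$$

For $\theta\in[0,1]$ let $\Phi_k(\theta)=\Phi(\theta q^k,(1-\theta)w+\theta\omega^k)$. The set $\Phi_k(0)$ meets $Q$, whereas $\Phi_k(1)$ is nonempty and misses $Q$. By compactness there is a largest $\theta_k$ for which $\Phi_k(\theta_k)$ meets $Q$, and $\theta_k<1$. We have

$$\Phi_k(\theta_k)\cap\operatorname{int}Q=\emptyset.\tag{7}$$

Otherwise, moving a point of this intersection slightly towards a point of $\Phi_k(1)$ would contradict the maximality of $\theta_k$.

Choose $\eta^k\in\Phi_k(\theta_k)\cap Q$. Orthogonal projection onto $X$ maps $D$ into itself and moves points along $W\times\{0\}$. By (A), (5) and $c\in W^\perp$, it preserves membership in $\Phi_k(\theta_k)\cap Q$ as soon as $\|q^k\|_\infty\le\varepsilon/2$. So we may assume that $\eta^k\in X$ and that $\eta^k\to\eta$.

Then $\eta\in\Phi(0,w)\cap X\cap Q$. Write $\eta=\sigma\hat y$ with $\sigma>0$ and $y\in F$. By (6) and (7), $\eta\in\operatorname{int}D\setminus\operatorname{int}Q$. Hence $c'y=\bar v+\delta$.

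By (B3), $y$ is not critical. Let $\varepsilon_1>0$ and $h$ be given by (2). Choose $\tau>0$ so small that $\eta+\tau h\in\operatorname{int}D$ and $\tau|r_t'h|\le\sigma\varepsilon_1/2$ for all $t$. Then $\eta+\tau h\in\operatorname{int}Q$, so $\eta^k+\tau h\in\operatorname{int}Q$ for large $k$.

Adding $\tau h$ changes neither $\Pi\eta^k$ nor the validity of the inequalities indexed by $T_{\varepsilon_1}(y)$. For the other indices, $r_t'(\eta+\tau h)\ge\sigma\varepsilon_1/2$, so by uniform convergence their inequalities also hold at $\eta^k+\tau h$ for large $k$. Thus $\eta^k+\tau h\in\Phi_k(\theta_k)$, contradicting (7). $\square$

The feasible points of perturbed problems may escape to infinity. The main task in the next proof is to control the directions of their projections onto $L$.

**Proposition 3.3 (Criterion for persistence).** *If (A) and (B) hold, then $\bar x$ is persistent.*

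**Proof.** Under (B1), $\bar x$ is a limit of Slater points, each of which is feasible for all small $p$. Under (B2), $\bar x$ is feasible for every $p$. Assume (B3).

Let $p^k\to0$ and $y^k\in\mathcal F(p^k)$. It suffices to show that $d(\bar x,\mathcal F(p^k))\to0$ along a subsequence. No $y^k$ is immune, since it would then be an immune point of $F$, contrary to (B3). Define

$$\xi^k=\frac{\|w\|}{\|\Pi\hat y^k\|}\,\hat y^k,\qquad\omega^k=\Pi\xi^k,\qquad q^k_t=-(p_t^k)'\omega^k .$$

Then $\xi^k\in\Phi(q^k,\omega^k)$ and $q^k\to0$. We may assume that $\omega^k\to\omega$, where $\|\omega\|=\|w\|$.

*Step 1: a bound for some of the slacks.* By Lemma 3.2 there is $\beta>0$ with the following property: if $\|q\|_\infty\le\beta$, $\|\nu-w\|\le\beta$ and $\Phi(q,\nu)\ne\emptyset$, then $\Phi(q,\nu)$ contains a point within distance $1/2$ of $\bar\xi$. Set

$$\theta=\beta/\|w\|,\qquad \eta^k=\bar\xi+\theta\xi^k,\qquad \tilde q^k_t=\min\{r_t'\eta^k,\beta\}.$$

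Since $r_t'\eta^k\ge\theta q_t^k$, we have $\|\tilde q^k\|_\infty\le\beta$ for large $k$. The set $\Phi(\tilde q^k,w+\theta\omega^k)$ contains $\eta^k$, so it also contains a point $\zeta^k$ with $\|\zeta^k-\bar\xi\|\le1/2$. Along a subsequence, $\zeta^k\to\zeta$. The last coordinate of $\zeta$ is at most $-1/2$, and $r_t'\zeta\ge0$ for all $t$.

Let $N=\{t:r_t'\zeta<\beta/2\}$. For large $k$ and all $t\in N$ we have $\tilde q_t^k\le r_t'\zeta^k<\beta$, and therefore $r_t'\eta^k<\beta$. It follows that

$$q_t^k\le r_t'\xi^k\le\beta/\theta\qquad(t\in N).\tag{8}$$

*Step 2: $\omega=w$.* Let $e^k$ be the orthogonal projection of $\xi^k$ onto $L+\operatorname{span}\{r_t:t\in N\}$. By (8) and the boundedness of $(\omega^k)$, the sequence $(e^k)$ is bounded. We may assume $e^k\to e$. Then $\Pi e=\omega$, and $r_t'e\ge0$ for $t\in N$.

Fix $\tau>0$ and put $\chi^k=\xi^k+(e-e^k)+\tau\zeta$. We have

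$$r_t'\chi^k=r_t'e+\tau r_t'\zeta\ge0\quad(t\in N),\qquad r_t'\chi^k\ge q_t^k+r_t'(e-e^k)+\tau\beta/2\quad(t\notin N).$$

For large $k$, all these numbers are nonnegative and the last coordinate of $\chi^k$ is negative. By (1) and (B3),

$$\omega+\tau\Pi\zeta=\Pi\chi^k\in\mathbb R_+w.$$

Letting $\tau\downarrow0$ and using $\|\omega\|=\|w\|$, we obtain $\omega=w$.

*Step 3: conclusion.* Lemma 3.2 now provides $\psi^k\in\Phi(q^k,\omega^k)$ with $\psi^k\to\bar\xi$. These points satisfy $(r_t+p_t^k)'\psi^k=r_t'\psi^k-q_t^k\ge0$. Writing $\psi^k=\sigma_k\hat x^k$ for large $k$, we get $x^k\in\mathcal F(p^k)$ and $x^k\to\bar x$. $\square$

## 4 Stability of the optimal set

We now pass from feasible points to optimal ones. The first statement also allows certain changes of the cost.

**Proposition 4.1 (Sufficiency).** *Assume (A) and (B). Let $p^k\to0$ in $\operatorname{dom}\mathcal F$ and $c^k\to c$ in $W^\perp$. Let $S_k$ be the set of minimizers of $(c^k)'x$ on $\mathcal F(p^k)$. Then $d(x,S_k)\to0$ for every $x\in S$.*

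**Proof.** The hypotheses do not depend on the choice of $\bar x$, and $\operatorname{ri}S$ is dense in $S$. So it suffices to consider $x=\bar x$. Proposition 3.3 gives $x^k\in\mathcal F(p^k)$ with $x^k\to\bar x$.

Take $\varepsilon$ from (A), and a closed ball $D$ centered at $\bar x$ on which $g_t\ge\varepsilon/2$ for all $t\notin T_\varepsilon(\bar x)$. For large $k$, the perturbed constraints with these indices hold throughout $D$. The other perturbed constraints and the cost $c^k$ are invariant under translations by $W$. Projecting onto $\bar x+W^\perp$, we see that $(c^k)'x$ has a minimizer $z^k$ on the compact set $\mathcal F(p^k)\cap D$ which belongs to $\bar x+W^\perp$.

Since $(c^k)'z^k\le(c^k)'x^k\to\bar v$, every cluster point of $(z^k)$ lies in $S\cap(\bar x+W^\perp)=\{\bar x\}$. Hence $z^k\to\bar x$. For large $k$ the point $z^k$ is interior to $D$, and convexity gives $z^k\in S_k$. $\square$

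**Proposition 4.2 (Necessity of (A)).** *If $\mathcal S_{|\operatorname{dom}\mathcal F}$ is lsc at $0$ and some point of $S$ is not immune, then (A) holds.*

**Proof.** *Step 1: the projections of optimal points lie on an open ray.* Let $x,y\in S$ and suppose that $\Pi\hat x\notin\mathbb R_+\Pi\hat y$. Choose $u\in L$ with $u'\hat y\ge0>u'\hat x$. For $\delta>0$, the constant perturbation $\delta u$ keeps $y$ feasible. Lower semicontinuity gives points $x_\delta\in\mathcal S(\delta u)$ tending to $x$ as $\delta\downarrow0$. For small $\delta$,

$$c'x_\delta\le\bar v,\qquad g_t(x_\delta)\ge-\delta u'\hat x_\delta>0\quad(t\in T).$$

So $x_\delta$ is an optimal Slater point of $P(0)$, which is impossible.

Thus $\Pi\hat x\in\mathbb R_+\Pi\hat y$ for all $x,y\in S$. By hypothesis, it follows that no point of $S$ is immune. With $\ell=\ell_{\bar x}$ we obtain

$$w\ne0,\qquad \Pi\hat x=\ell(x)w\quad\text{and}\quad\ell(x)>0\qquad(x\in S).\tag{9}$$

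*Step 2: almost active constraints are proportional to $\ell$ on $S$.* Let $m=\dim S$. Choose an $m$-simplex with vertices $x^0,\dots,x^m\in S$ that has $\bar x$ in its relative interior. Lower semicontinuity gives $x^{i,\varepsilon}\in\mathcal S(p^{\bar x,\varepsilon})$ with $x^{i,\varepsilon}\to x^i$ as $\varepsilon\downarrow0$.

For small $\varepsilon$ we have $\ell(x^{i,\varepsilon})>0$. Then (4) shows that $x^{i,\varepsilon}\in F$ and $c'x^{i,\varepsilon}\le\bar v$, so $x^{i,\varepsilon}\in S$. Fix $\varepsilon$ so small that these points also span an $m$-simplex with $\bar x$ in its relative interior. For $t\in T_\varepsilon(\bar x)$, the affine function $g_t-g_t(\bar x)\ell$ is nonnegative on this simplex, by (4), and vanishes at $\bar x$. It therefore vanishes on $\operatorname{aff}S$:

$$g_t(x)=g_t(\bar x)\,\ell(x)\qquad(x\in S,\ t\in T_\varepsilon(\bar x)).\tag{10}$$

*Step 3: $\ell=1$ on $S$.* Let $x\in S$ and $h=\hat x-\ell(x)\bar\xi$. By (9) and (10), $h$ is orthogonal to $L$ and to every $r_t$ with $t\in T_\varepsilon(\bar x)$.

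For $\delta>0$, the point $\bar x$ is a Slater point of $P(\delta w)$, so $\gamma:=v(\delta w)<\bar v$. By lower semicontinuity we can fix a small $\delta$ and a point $z\in\mathcal S(\delta w)$ such that

$$(r_t+\delta w)'\hat z\ge\varepsilon/2\qquad(t\notin T_\varepsilon(\bar x)).$$

For small $\tau>0$, both vectors $\hat z\pm\tau h$ represent feasible points of $P(\delta w)$ in the sense of (1). Hence $(c,\gamma)'(\hat z\pm\tau h)\ge0$. Since $(c,\gamma)'\hat z=0$, we get

$$0=(c,\gamma)'h=(\bar v-\gamma)(1-\ell(x)).$$

Thus $\ell(x)=1$ and $h=(x-\bar x,0)$. These vectors span $W\times\{0\}$, which proves (A). $\square$

For the converse part of the main theorem we need the following hypothesis.

**(H)** $T$ is finite, or $S$ is a singleton, or some point of $S$ is not immune.

It always holds if $(0_n,1)\in L$, since no point is then immune. It also holds if $\mathbb R^n\times\{0\}\subset L$, since only $0_n$ can then be immune.

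**Theorem 4.3 (Characterization of lsc and continuity of $\mathcal S_{|\operatorname{dom}\mathcal F}$).** *Let $L\subset\mathbb R^{n+1}$ be a linear subspace and let $S\ne\emptyset$. Consider the statements:*

*(i) conditions (A) and (B) hold;*

*(ii) $\mathcal S_{|\operatorname{dom}\mathcal F}$ is lsc at $0$;*

*(iii) $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $0$;*

*(iv) $\mathcal S_{|\operatorname{dom}\mathcal S}$ is lsc at $0$.*

*Then (i) implies (ii). Under (H), statements (i) and (ii) are equivalent. If $S$ is bounded, statements (ii), (iii) and (iv) are equivalent.*

**Proof.** The implication (i)$\Rightarrow$(ii) is Proposition 4.1 with $c^k=c$.

Assume (ii) and (H). Then $\bar x$ is persistent, so (B) follows from Proposition 3.1. If some optimal point is not immune, (A) follows from Proposition 4.2. Otherwise $W\times\{0\}\perp L$. The rest of (A) is trivial if $S$ is a singleton. It also holds if $T$ is finite, because then $T_\varepsilon(\bar x)=T_0(\bar x)$ for small $\varepsilon$.

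Now let $S$ be bounded. No $u\neq0_n$ satisfies both $c'u\le0$ and $\bar a_t'u\ge0$ for all $t$. By compactness of the unit sphere, there is $\kappa>0$ with

$$\kappa\|x\|\le\max\Big\{c'x,\ \max_{t\in T}(-\bar a_t'x)\Big\}\qquad(x\in\mathbb R^n).$$

If $\|p\|_\infty\le\kappa/2$ and $x\in\mathcal F(p)$, then $-\bar a_t'x\le\|b\|_\infty+\frac\kappa2(\|x\|+1)$. Consequently

$$\kappa\|x\|\le\max\{c'x,\ 2\|b\|_\infty+\kappa\}.\tag{11}$$

The sublevel sets of $P(p)$ are thus compact. So $\operatorname{dom}\mathcal S$ and $\operatorname{dom}\mathcal F$ agree near $0$, and (ii)$\Leftrightarrow$(iv).

Suppose that (ii) holds, $p^k\to0$ and $x^k\in\mathcal S(p^k)$. Then $\limsup_k c'x^k\le\bar v$. By (11) the sequence $(x^k)$ is bounded, and all its cluster points belong to $S$. This proves upper semicontinuity, and hence (iii). The implication (iii)$\Rightarrow$(ii) is immediate. $\square$

**Example 4.4 (hypothesis (H) cannot be omitted).** Minimize $x_2$ subject to $tx_1+x_2\ge0$, $t\in[0,1]$, and perturb only the coefficient of $x_2$. For $\|p\|_\infty<1$ we have $\mathcal S(p)=\mathbb R_+\times\{0\}$, so $\mathcal S$ is continuous at $0$. However, $T_0(\bar x)=\{0\}$, and $\bar a_t=(t,1)$ is not orthogonal to $W$ for any $t>0$. Thus (A) fails. When (H) fails, we claim only the sufficiency of (A) and (B).

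For ordinary linear programs, critical points disappear from the criterion.

**Corollary 4.5 (Finitely many constraints).** *Let $T$ be finite. Then $\mathcal S_{|\operatorname{dom}\mathcal F}$ is lsc at $0$ if and only if both of the following hold:*

*(i) $\Pi\hat x=w$ for all $x\in S$;*

*(ii) SC holds, or $w\in\mathbb R_+\Pi\hat y$ for all $y\in F$.*

**Proof.** For each $y\in F$ we have $T_\varepsilon(y)=T_0(y)$ when $\varepsilon$ is small. So (A) is (i). Clearly (B) implies (ii). Conversely, if $y\in F\setminus S$ and $w=s\Pi\hat y$, then $h=\bar\xi-s\hat y$ satisfies (2), so $y$ is not critical. Hence (ii) implies (B). $\square$

**Corollary 4.6 (Unrestricted perturbations and changes of cost).** *Assume (H).*

*(i) $\mathcal S$ is lsc at $0$ if and only if (A) holds together with (B1) or (B2).*

*(ii) Let the cost also vary in $c+V$, where $V\subset\mathbb R^n$ is a subspace. The resulting optimal set mapping on $\operatorname{dom}\mathcal F\times(c+V)$ is lsc at $(0,c)$ if and only if (A) and (B) hold and $V\perp W$.*

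**Proof.** (i) Each of (B1) and (B2) gives $0\in\operatorname{int}\operatorname{dom}\mathcal F$. If both fail, Lemma 2.2 gives $\mathcal F(-\delta w)\subset\{x:w'\hat x\le0\}$ for $\delta>0$. This closed set does not contain $\bar x$, so $\mathcal S$ is not lsc. The assertion now follows from Theorem 4.3.

(ii) Sufficiency is Proposition 4.1, and Theorem 4.3 gives the necessity of (A) and (B). Let $u\in V$ and $\delta>0$. Any minimizer $x$ of $(c+\delta u)'x$ on $F$ satisfies $u'x\le u'y$ for all $y\in S$. By lower semicontinuity, this inequality holds for all $x,y\in S$. Hence $u\perp W$. $\square$

## 5 Left-hand side vs. other perturbations

### 5.1 Perturbations of the left-hand side

Let $L=\mathbb R^n\times\{0\}$. As in [6], we take the perturbed coefficient function $a\in\mathcal C(T,\mathbb R^n)$ as the parameter, with nominal value $\bar a\in\operatorname{dom}\mathcal S$.

**Theorem 5.1 (Characterization of continuity of $\mathcal S_{|\operatorname{dom}\mathcal F}$).** *Under left-hand side perturbations, the following are equivalent:*

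*(i) $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$;*

*(ii) $\mathcal S_{|\operatorname{dom}\mathcal F}$ is lsc at $\bar a$;*

*(iii) $S=\{\bar x\}$, and at least one of the following holds:*

- *(a) SC;*
- *(b) $\bar x=0_n$;*
- *(c) $F=\{\bar x\}$;*
- *(d) $F\subset\mathbb R_{++}\bar x$, and $\bar v\,b_t\le0$ for all $t$ in a neighborhood of $T^==\{t:\bar a_t'\bar x=b_t=0\}$.*

*The unrestricted mapping $\mathcal S$ is lsc at $\bar a$ if and only if $S=\{\bar x\}$ and (a) or (b) holds.*

**Proof.** Here $\Pi\hat x=(x,0)$. Hypothesis (H) holds, (A) means $S=\{\bar x\}$, and (B1), (B2) are (a), (b). If $\bar x\ne0_n$, the ray condition in (B3) reads $F\subset\mathbb R_{++}\bar x$, and (c) implies (B3).

By Theorem 4.3 and Corollary 4.6(i), one case remains: $S=\{\bar x\}$ and $F$ is a nondegenerate segment or a half-line in $\mathbb R_{++}\bar x$. We must show that all critical points are optimal exactly when the sign condition in (d) holds.

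Let $y=s\bar x\in F\setminus\{\bar x\}$. Then $s>0$ and $(s-1)\bar v>0$. The vectors in $L^\perp$ have the form $h=(0_n,\tau)$, and they satisfy $r_t'h=\tau b_t$ and $(c,c'y)'h=\tau s\bar v$. By (2), $y$ is not critical if and only if $\bar v\,b_t\le0$ on a neighborhood of $T_0(y)$.

If $y\in\operatorname{ri}F$, then $T_0(y)=T^=$. So the sign condition is necessary.

Conversely, take any $y$ as above and $t\in T_0(y)\setminus T^=$. Then $s\bar a_t'\bar x=b_t\ne0$ and

$$0\le g_t(\bar x)=b_t(1-s)/s.$$

It follows that $\bar v\,b_t<0$. Thus $T_0(y)$ is covered by $T^=$ and the open set $\{t:\bar v\,b_t<0\}$. The sign condition therefore implies that $y$ is not critical. $\square$

**Example 5.2 (dependence on the sign of the cost).** Let $n=1$ and $T=[0,1]\cup\{2\}$. Take the constraints $tx\ge t$ for $t\in[0,1]$, and $-x\ge-2$ for $t=2$. Then $F=[1,2]$, SC fails, and $T^==\{0\}$. By Theorem 5.1, $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$ for $c=-1$, but not for $c=1$.

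Replacing the coefficient $t$ by $t-\min\{t/2,\varepsilon\}$ on $[0,1]$ reduces the feasible set to $\{2\}$. So the optimal set can be continuous even though $\mathcal F_{|\operatorname{dom}\mathcal F}$ is not lsc.

Passing from the consistent parameters to the solvable ones adds exactly one class of problems, that of Example 1.2.

**Theorem 5.3 (Characterization of lsc of $\mathcal S_{|\operatorname{dom}\mathcal S}$).** *Under left-hand side perturbations, $\mathcal S_{|\operatorname{dom}\mathcal S}$ is lsc at $\bar a$ if and only if either statement (iii) of Theorem 5.1 holds, or*

**(E)** *$|T|<n$, the family $(\bar a_t)_{t\in T}$ is linearly independent, and $c=\sum_{t\in T}\lambda_t\bar a_t$ with all $\lambda_t>0$.*

**Proof.** Assume (E), and let $a\in\operatorname{dom}\mathcal S$ be close to $\bar a$. The matrix $A$ with rows $a_t'$ has full row rank. By linear programming duality, $c=A'\lambda(a)$, where necessarily $\lambda(a)=(AA')^{-1}Ac$. By continuity all entries of $\lambda(a)$ are positive. Hence $\mathcal S(a)=\{x:Ax=b\}$. For $x\in S$, the point $x+A'(AA')^{-1}(b-Ax)$ belongs to $\mathcal S(a)$ and tends to $x$ as $a\to\bar a$. Thus (E) implies lower semicontinuity, and also that $S$ is unbounded.

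The case of bounded $S$ is settled by Theorems 4.3 and 5.1. It remains to prove (E) when $S$ is unbounded and $\mathcal S_{|\operatorname{dom}\mathcal S}$ is lsc at $\bar a$. Write

$$M(a)=\operatorname{cone}\{a_t:t\in T\},\qquad \ker a=\{x:a_t'x=0,\ t\in T\}.$$

*Claim. If $a^k\to\bar a$ in $\operatorname{dom}\mathcal F$ and $\dim\ker a^k=m$ for all $k$, then $\dim S\le m$.*

For $a\in\operatorname{dom}\mathcal F$, consider on $(\ker a)^\perp=\operatorname{span}M(a)$ the concave function

$$u\mapsto\inf\{u'x:\ x\in\mathcal F(a)\cap(\ker a)^\perp\}.$$

It is finite on $M(a)$, hence differentiable on a dense subset of $M(a)$ [11, Theorem 25.5]. Its supergradients are the points at which the infimum is attained [11, Corollary 23.5.3]. Therefore, for a dense set of costs $u\in M(a)$, the minimizers of $u'x$ on $\mathcal F(a)$ form a translate of $\ker a$.

Since $\bar v$ is finite, separation gives $c\in\operatorname{cl}M(\bar a)$. Thus $d(c,M(a^k))\to0$. We can choose $c^k\to c$ such that the minimizers of $(c^k)'x$ on $\mathcal F(a^k)$ form an $m$-dimensional affine set $S_k$. For large $k$ put

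$$R_k=I+\frac{(c-c^k)(c^k)'}{\|c^k\|^2}.$$

Then $R_k\to I$ and $R_kc^k=c$. The parameters $\tilde a^k_t=R_ka_t^k$ tend to $\bar a$. The substitution $y=R_k'x$ shows that $\mathcal S(\tilde a^k)=(R_k')^{-1}S_k$. Lower semicontinuity now proves the claim, because affine independence is preserved by small changes of the points.

Apply the claim with $a^k=\bar a$. Since $S+\ker\bar a=S$, it shows that $S$ is a translate of $\ker\bar a$. In particular there is $u\in\ker\bar a\setminus\{0_n\}$, and we can choose $y\in F$ with $u'y=0$.

Suppose that some $\varphi\in\mathcal C(T,\mathbb R)$ is not of the form $t\mapsto\bar a_t'x$. The parameters $a_t^k=\bar a_t+k^{-1}\varphi(t)u$ keep $y$ feasible and satisfy $\ker a^k=\ker\bar a\cap u^\perp$. This space has dimension $\dim S-1$, contradicting the claim.

Thus the linear map $x\mapsto(\bar a_t'x)_{t\in T}$ is onto $\mathcal C(T,\mathbb R)$ and has a nontrivial kernel. So $\dim\mathcal C(T,\mathbb R)<n$, and Urysohn's lemma gives $|T|<n$. Surjectivity then means that the $\bar a_t$ are linearly independent.

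Finally, $c=\sum_t\lambda_t\bar a_t$ with $\lambda_t\ge0$, and

$$S=\{x\in F:\ \bar a_t'x=b_t\text{ whenever }\lambda_t>0\}.$$

This set has dimension $n-|\{t:\lambda_t>0\}|$. Since $\dim S=\dim\ker\bar a=n-|T|$, every $\lambda_t$ is positive. $\square$

### 5.2 Perturbations of the right-hand side

Let $L=\{0_n\}\times\mathbb R$. In contrast with Theorem 5.1, uniqueness is no longer required.

**Corollary 5.4.** *Under right-hand side perturbations, $\mathcal S_{|\operatorname{dom}\mathcal F}$ is lsc at $0$ if and only if both of the following hold:*

*(i) $\bar a_t\perp W$ for all $t$ in a neighborhood of $T_0(\bar x)$;*

*(ii) for each $y\in F\setminus S$ there is $u\in\mathbb R^n$ such that $c'u<0$ and $\bar a_t'u\ge0$ for all $t$ in a neighborhood of $T_0(y)$.*

**Proof.** Here $\Pi\hat x=(0_n,-1)$ for all $x$. So (H) holds, (A) is (i), and (B2) is impossible. By (2), condition (B3) is (ii). Finally, SC implies (ii): take $u=z-y$, where $z$ is a Slater point with $c'z<c'y$. Theorem 4.3 gives the result. $\square$

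Under SC only (i) remains. It is the counterpart of the criteria for metric projections in [1, 10], and we claim no novelty for that special case. Condition (ii) is the exact additional requirement when SC fails.

### 5.3 Perturbations of both sides

Let $L=\mathbb R^{n+1}$. Then (A) means uniqueness, (B2) is impossible, and (B3) means $F=\{\bar x\}$. Thus $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $0$ exactly when $S$ is a singleton and either SC holds or $F$ is a singleton. By Corollary 4.6(ii), the criterion for lower semicontinuity is unchanged if the cost also varies. Corollary 4.6(i) recovers the classical unrestricted criterion, uniqueness together with SC.

Comparison with Theorem 5.1 shows the exact effect of keeping $b$ fixed: it adds the continuous cases (b) and (d), and no others.

## References

[1] Blatter, J., Morris, P.D., Wulbert, D.E., Continuity of the set-valued metric projection, *Math. Ann.* **178** (1968), 12–24.

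[2] Cánovas, M.J., Gisbert, M.J., Henrion, R., Parra, J., Lipschitz lower semicontinuity moduli for linear inequality systems, WIAS Preprint 2631, Berlin, 2019.

[3] Cánovas, M.J., López, M.A., Parra, J., Todorov, M.I., Stability and well-posedness in linear semi-infinite programming, *SIAM J. Optim.* **10** (1999), 82–98.

[4] Brosowski, B., *Parametric Semi-Infinite Optimization*, Peter Lang, Frankfurt am Main, 1982.

[5] Daniilidis, A., Goberna, M.A., López, M.A., Lucchetti, R., Lower semicontinuity of the feasible set mapping of linear systems relative to their domains, *Set-Valued Var. Anal.* **21** (2013), 67–92.

[6] Daniilidis, A., Goberna, M.A., López, M.A., Lucchetti, R., Stability in linear optimization under perturbations of the left-hand side coefficients, preprint; journal version in *Set-Valued Var. Anal.* **23** (2015), 737–758.

[7] Fischer, T., Contributions to semi-infinite linear optimization, *Meth. Verf. Math. Phys.* **27** (1983), 175–199.

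[8] Goberna, M.A., López, M.A., *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[9] Lahiri, S., Continuity in parametric linear programming, arXiv:2412.06502, 2024.

[10] Li, W., Various continuities of metric projections in $C_0(T,X)$, *J. Approx. Theory* **57** (1989), 150–168.

[11] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.
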